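\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{The Sharp Threshold for Principal Regression\\ with High Dimensional Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal regression seeks a projection of $p$-dimensional observations whose subject-specific variance is log-linear in covariates $x$, with coefficient $\beta$. This paper determines how large $p$ may be relative to the total number $N$ of observations. The critical ratio is
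\[
c^*(\beta)=1-(\EE e^{x^\top\beta})^2/\EE e^{2x^\top\beta}.
\]
When $p/N$ stays above it, no procedure consistently distinguishes $\beta$ from zero, even if the covariance matrices share all their eigenvectors and the other eigenvalues are known. When $p/N$ stays below it, a polynomial-time test succeeds. The other $p-1$ dimensions need only be independent of the projected data given the covariates. They may have subject-specific eigenvectors, heavy tails, and any dependence on time, on other subjects and on the covariates. If they are unrelated to the covariates, then $\beta$ is also estimated consistently up to the same threshold, although the projection cannot be. The results allow anything from one observation per subject to polynomially many.
\end{abstract}

\section{Introduction}

This paper concerns the amount of data needed to regress high dimensional covariance matrices on covariates. Subject $i=1,\dots,n$ contributes covariates $x_i\in\RR^q$ and centered observations $y_{i1},\dots,y_{iT_i}\in\RR^p$ with covariance matrix $\Sigma_i$. Put $N=\sum_iT_i$ and $T_{\max}=\max_iT_i$. The principal regression model of \citet{cap} is
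\begin{equation}\label{eq:model}
\log(\gamma^\top\Sigma_i\gamma)=\beta_0+x_i^\top\beta ,
\end{equation}
where the projection $\gamma\in\RR^p$ is unknown. The intercept depends on the scale of $\gamma$, so the target is $\beta$.

In functional magnetic resonance imaging, $\gamma$ describes a brain network and $\beta$ describes how its activity varies with age, sex or genotype. The number of brain regions often exceeds the length of a scan. The rest of the brain differs between subjects in ways that are hard to model. A study designer therefore needs to know how many observations an effect of a given size requires, and how much this heterogeneity adds.

\citet{source} gave a shrinkage estimator for the high dimensional problem. Their consistency statement assumes that all $\Sigma_i$ have the same eigenvectors, that $p/T_{\max}$ is bounded, that every $T_i$ diverges, and that $p/N\to0$. They left open the case where only some eigenvectors are shared. Later work treats longitudinal data \citep{long}, many covariates \citep{he} and clustered subjects \citep{green}. To our knowledge, none of it determines the admissible size of $p$.

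Sharp transitions are known for homogeneous Gaussian noise, with one sample \citep{bbp,omh} and with two samples \citep{wy,jo}. For one observation per subject and such noise, Model~\eqref{eq:model} is a noisy phase retrieval problem in which $x_i$ plays the role of the measurement. Spectral thresholds are known for Gaussian, Haar and correlated Gaussian sensing matrices \citep{mm,dbmm,zjvm}. The closest result is equation (11) of \citet{mlkz}, obtained from the stability of message passing. For Haar matrices it reduces to the value $c^*$ below, and those authors observe that this is the hardest rotationally invariant ensemble. Universality of iterative algorithms has been proved for certain structured or delocalized matrices \citep{db,gjkp}. These results restrict the matrix in ways that subject-specific covariances need not respect.

The threshold established here is
\begin{equation}\label{eq:cstar}
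c^*(\beta)=1-\frac{(\EE e^{x^\top\beta})^2}{\EE e^{2x^\top\beta}}=\min_{b_0\in\RR}\EE\big(e^{b_0+x^\top\beta}-1\big)^2 .
\end{equation}
There are three main results.
\begin{enumerate}
\item[(1)] If $p/N$ stays above $c^*(\beta)$, consistent detection and estimation are impossible, even with fully common eigenvectors.
\item[(2)] If $p/N$ stays below $c^*(\beta)$, the association is detected in polynomial time. Only the one component is assumed to be shared, and the law of the other dimensions is unrestricted.
\item[(3)] In the same range, $\beta$ is estimated consistently whenever the other dimensions are independent of the covariates. The rate is $n^{-1/2}$ for Gaussian data with comparable covariance matrices and comparable $T_i$.
\end{enumerate}
Thus heterogeneity does not move the minimax threshold, and the threshold depends on $n$ and the $T_i$ only through $N$. For two equally likely groups with log variance ratio $\beta$, we have $c^*=(1-1/\cosh\beta)/2$, which agrees with the two-sample eigenvalue transition. For $\beta=1$ the requirement is about $N>5.7p$.

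Section~\ref{sec:method} describes the procedure, Section~\ref{sec:asymp} states its properties and the lower bound, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary materials.

\section{Method}\label{sec:method}

Stack the observations as the rows of $Y\in\RR^{N\times p}$. Vectors in $\RR^N$ and $N\times N$ matrices are partitioned by subject into blocks $v_i$ and $G_{ij}$, and $\Pi_i$ is the coordinate projection on subject $i$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms.

The procedure uses $Y$ only through column spaces. Let $\hat P$ be the orthogonal projection on the column space of $Y$. Suppose that $Y=za^\top+\Xi$, where $z=Y\gamma$ is the score and the nuisance $\Xi$ satisfies $\Xi\gamma=0$. If $P$ projects on the column space of $\Xi$ and $M=I-P$, then
\begin{equation}\label{eq:rankone}
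\hat P=P+\zeta\zeta^\top,\qquad \zeta=Mz/|Mz| .
\end{equation}
The task is to find a rank-one perturbation of an arbitrary projection. We build a linear map that multiplies the signal by some $\theta>1$ at each step and leaves the average energy of the noise bounded.

\paragraph{Constants.} Fix $c\in(0,1)$ and a compact set $\cB\subset\{b:c^*(b)>c\}$, and suppose $p\le cN$. Let
\[
\lambda_b(x)=\frac{e^{x^\top b}}{\EE e^{x^\top b}},\qquad
\kappa_0=\frac{(1-c-\eta)^{3/2}}{(1-c)(c+\eta)^{1/2}} .
\]
The inequality $c^*(b)>c$ means that $(1-c)\Var(\lambda_b)>c$, and $\kappa_0^2\to(1-c)/c$ as $\eta\to0$. By compactness we can choose a small $\eta>0$, a number $\theta_0>1$, and a finite set $\cE$ of functions of the form $(\lambda_{b'}-1)/\sqrt{\Var\lambda_{b'}}$, so that each $b\in\cB$ has an $\epsilon_b\in\cE$ with
\begin{equation}\label{eq:margin}
(1-\eta)\kappa_0\sigma_b\ge\theta_0,\qquad \sigma_b=\EE\{\epsilon_b(x)\lambda_b(x)\}.
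\end{equation}
Put $\ell=\log N$, $k=\lceil\ell^{1/5}\rceil$ and $\tau_s=e^{-sk^2}$. Let $\cB_N\subset\cB$ be a $\tau_1$-net of size $O(\tau_1^{-q})=N^{o(1)}$.

Independently of the data, label each subject as \emph{validation} with probability $\eta$ and as \emph{training} otherwise. For $\epsilon\in\cE$, set $(e_i,f_i)=(\epsilon(x_i),0)$ for training subjects and $(0,\epsilon(x_i))$ for validation subjects. Let $E$, $F$ and $D_b$ be block diagonal with blocks $e_iI$, $f_iI$ and $\lambda_b(x_i)I$.

The next definitions apply to any orthogonal projection $P$ of rank at most $cN$, with $M=I-P$ and $Q=P-\diag(P_{ii})$. A hat means that the quantity is computed from $\hat P$.

\paragraph{Step 1: amplification.} For $s=1,\dots,k$, let $B_s=L^{(s)}AE$, where
\[
A=\diag(A_i),\quad A_i=\{(P_{ii}+\eta I)(M_{ii}+\eta I)\}^{-1/2},\qquad
L^{(s)}_{ij}=Q_{ij}\big(I+Q_{ji}Q_{ij}/\tau_s^2\big)^{-1}.
\]
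The matrix $A$ corrects for unequal leverage, and $L^{(s)}$ suppresses strong links between pairs of subjects. For $0\le s\le t\le k$, define the sum over self-avoiding walks
\begin{equation}\label{eq:walk}
S^{st}=\sum_{i_s,\dots,i_t\ \mathrm{distinct}}\Pi_{i_s}B_{s+1}\Pi_{i_{s+1}}\cdots B_t\Pi_{i_t},\qquad S^{ss}=I,\qquad S=S^{0k}.
\end{equation}
Such sums were used by \citet{mas}, \citet{hs} and \citet{dhs} for noise with independent entries. Here the noise matrix is arbitrary and only the weights $e_i$ are random. The rapidly decreasing levels $\tau_s$ make up for the missing independence.

\paragraph{Step 2: validation.} Let $K=S(S^\top S+\ell^3I)^{-1}S^\top$ and $\Omega=\diag(\Omega_i)$, with $\Omega_i=(I+\ell^2K_{ii})^{-1}$. Solve the generalized eigenvalue problem
\begin{equation}\label{eq:eig}
\varrho=\max\big\{w^\top S^\top\Omega FSw:\ |Sw|^2+\ell^3|w|^2=1\big\},
\end{equation}
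and put $u=AESw$ for a maximizer $w$. We also use a diagnostic. For $b\in\cB$, take $\epsilon=\epsilon_b$ and define
\[
\kappa=\frac{\sum_i\tr(A_iM_{ii}^2)}{\tr M},\quad
\theta_b=(1-\eta)\kappa\sigma_b,\quad
\Gamma_b=\sum_{s=0}^k\theta_b^{-s}S^{0s},\quad
\langle G\rangle_b=\frac{\tr(D_bMGM)}{\tr(D_bM)} .
\]
With $\delta_1=\eta(1-c)/\kappa_0$, call $P$ \emph{regular for $b$} if, for all $s\le t$,
\begin{equation}\label{eq:reg}
\|S^{st}\|_F^2\le2N,\qquad
\big|\langle AES^{st}\rangle_b-\theta_b1_{\{s=t\}}\big|\le\tau_1,\qquad
\langle\Gamma_b^\top\Omega F\Gamma_b\rangle_b\ge\delta_1 .
\end{equation}

\paragraph{The test.} Reject independence of $Y$ and the covariates if $\hat\varrho>\ell^{-1/4}$ for some $\epsilon\in\cE$, or if $\hat P$ fails to be regular for some $b\in\cB_N$. The second clause handles a nuisance that depends on the covariates: if it interferes with Step 1, that interference is itself evidence of association.

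\paragraph{Step 3: estimation.} If the test accepts, set $\hat\beta=0$. Otherwise, fix $c'\in(c,\min_\cB c^*)$. Place each subject independently in a set $\cI'$ with a sufficiently small constant probability $\eta'$, and in $\cI$ otherwise. Run Steps 1 and 2 afresh on $\cI$ alone, with $c'$ in place of $c$, and pad each $\hat u$ with zeros. Return to the full sample. Let $\hat z$ be $\hat P\hat u$ with each block projected on the ball of radius $n_*^{-1/6}$, where $n_*=N/T_{\max}$. With $X_j=\diag(x_{ij}1_{\{i\in\cI'\}}I)$, compute
\[
m_j=\hat z^\top X_j\hat z,\qquad
H_{jl}=\hat z^\top X_j\hat QX_l\hat z,\qquad
\hat\kappa'=\sum_{i\in\cI'}\|\hat M_{ii}\|_F^2\big/\tr\hat M .
\]
Keep the $\epsilon\in\cE$ with the largest $|m|$. With $\mu(b)=\EE\{x\lambda_b(x)\}$, let $\hat\beta$ minimize
\begin{equation}\label{eq:est}
\left|\mu(b)-\frac{Hm}{\hat\kappa'|m|^2}\right|
\end{equation}
over an $N^{-1}$-net of $\cB$. The unknown correlation between the fitted and true scores cancels in this ratio. Deleting the diagonal of $\hat P$ is the device of jackknife instrumental variables \citep{aik}.

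The sums \eqref{eq:walk} can be evaluated to sufficient accuracy in randomized polynomial time; see Section~\ref{app:comp}.

\section{Asymptotic Properties}\label{sec:asymp}

Limits are taken as $N\to\infty$ with $q$ fixed. Each theorem uses some of the following assumptions.
\begin{description}
\item[Assumption A1] The $x_i$ are independent draws from a fixed, known law with bounded support, mean zero and nonsingular covariance.
\item[Assumption A2] $T_{\max}\le N^{1-\nu}$ for a fixed $\nu>0$.
\item[Assumption A3] $Y=za^\top+\Xi$, with $a^\top\gamma=1$ and $\Xi\gamma=0$. Given $\Xi$ and the covariates, the $z_{it}$ are independent $\mathcal N(0,e^{\beta_0+x_i^\top\beta})$.
\item[Assumption A4] $\Xi$ is independent of the covariates.
\item[Assumption A5] The rows of $\Xi$ are independent, and those of subject $i$ are $\mathcal N(0,\Psi_i)$. Moreover $\Psi\preceq\Psi_i\preceq C_0\Psi$ for some matrix $\Psi\succeq0$ and a constant $C_0$.
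\end{description}
With equal $T_i=T$, we have $n_*=n$, and A2 allows $1\le T\le n^C$ for any fixed $C$. For independent Gaussian observations obeying \eqref{eq:model}, A3 says that the vectors $\Sigma_i\gamma$ are parallel. In particular, it holds when $\gamma$ is a common eigenvector. Some such link is needed: if $n\le p$ and $\Sigma_i=a_ia_i^\top$ with linearly independent $a_i$, then \eqref{eq:model} can be solved in $\gamma$ for every $\beta$. Assumption A3 places no restriction on the joint law of $\Xi$ and the covariates. Assumption A4 makes $\gamma$ the only associated component. Assumption A5 is used only to improve a rate, and it allows the $\Psi_i$ to have different eigenvectors.

\begin{theorem}\label{thm:lower}
Assume A1, A2 and $\liminf p/N>c^*(\beta)$. Let $\beta_0$ attain the minimum in \eqref{eq:cstar}. Consider independent Gaussian observations. Under $\PP_0$, let $\Sigma_i=I$. Under $\PP_1$, draw $\gamma$ uniformly from the unit sphere and let
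\[
\Sigma_i=I+(e^{\beta_0+x_i^\top\beta}-1)\gamma\gamma^\top .
\]
Then the law of the data under $\PP_1$ is contiguous to that under $\PP_0$. Hence no test has both error probabilities tending to zero, and for $\beta\ne0$ no estimator is uniformly consistent at both $0$ and $\beta$.
\end{theorem}

\begin{theorem}\label{thm:test}
Assume A1, A2 and $p\le cN$. The rejection probability of the test tends to zero uniformly over all $Y$ independent of the covariates. It tends to one uniformly over all laws satisfying A3 with $\beta\in\cB$.
\end{theorem}

\begin{theorem}\label{thm:est}
Assume A1--A4 and $p\le cN$. Uniformly over $\beta\in\cB\cup\{0\}$, over $(\beta_0,\gamma,a)$ and over all laws of $\Xi$,
\[
|\hat\beta-\beta|=O_P(n_*^{-1/6}).
\]
If A5 also holds, then $|\hat\beta-\beta|=O_P(n_*^{-1/2})$.
\end{theorem}

Given $\gamma$, the laws in Theorem~\ref{thm:lower} satisfy A3--A5. The three theorems therefore locate the threshold exactly. They do not rest on a consistent estimate of $\gamma$, and none exists when $p\asymp N$. Indeed, in the family of Theorem~\ref{thm:lower}, the Kullback--Leibler divergence between $\gamma$ and $\gamma'$ is $O(N|\gamma-\gamma'|^2)$, so Fano's inequality applies to a packing of a small spherical cap.

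Theorems~\ref{thm:test} and~\ref{thm:est} are derived from four lemmas, in which A1 and A2 are assumed. The first bounds the gain in the signal by its value for equal leverages. The second shows that the noise does not grow for any projection.

\begin{lemma}\label{lem:gain}
For every $P$ of rank at most $cN$, $\kappa_0\le\kappa\le\eta^{-1/2}$. Thus $\theta_b\ge\theta_0>1$ on $\cB$.
\end{lemma}

\begin{lemma}\label{lem:walk}
Uniformly over nonrandom $P$ and $s\le t$, $\EE\|S^{st}\|_F^2\le(1+o(1))N$. Moreover, for $t\ge1$, $\sum_i\EE\|(S^{0t}M)_{ii}\|_F^2\le k!\,\eta^{-1}\tau_1^2N$.
\end{lemma}

The last two lemmas describe Step 2 without and with a signal.

\begin{lemma}\label{lem:null}
Let $P$ have rank at most $cN$ and be independent of the covariates and labels. With probability tending to one, $P$ is regular for every $b\in\cB_N$, and for every $\epsilon\in\cE$ and $w\in\RR^N$,
\begin{equation}\label{eq:null}
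|w^\top S^\top\Omega FSw|\le\ell^{-1/3}\big(|Sw|^2+\ell^3|w|^2\big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:signal}
Assume A3, $p\le cN$ and $\beta\in\cB$. Let $P,\zeta$ be as in \eqref{eq:rankone}, let $b\in\cB_N$ be nearest to $\beta$, and take $\epsilon=\epsilon_b$. There is a constant $\delta>0$ such that, outside an event of probability $o(1)$:
\begin{enumerate}
\item[(i)] if $P$ or $\hat P$ is regular for $b$, then $\hat\varrho\ge\delta$;
\item[(ii)] if in addition $P$ satisfies \eqref{eq:null}, then $|\zeta^\top\hat u|\ge\delta$.
\end{enumerate}
\end{lemma}

\section{Discussion}\label{sec:disc}

Principal regression needs $p/c^*(\beta)$ observations in total, to first order. The same number is needed whether the nuisance is white noise with known variance or completely unspecified. For small effects, $c^*(\beta)$ is approximately $\Var(x^\top\beta)$, which gives a simple guide for study design. The statement is minimax, and particular nuisance distributions can make the problem easier.

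Several limitations remain. Theorem~\ref{thm:test} permits any number of other associated components, but Theorem~\ref{thm:est} treats one. The rate $n_*^{-1/6}$ is not claimed to be optimal, nor is $n_*^{-1/2}$ when the $T_i$ grow. The critical case $p/N\to c^*(\beta)$ is not covered. Finally, the tuning sequences are chosen for the proof, and no claim is made about performance at practical sample sizes.

\appendix
\section*{Supplementary Materials}
\section{Theory and Proof}

Constants $C$ depend only on $c$, $\cB$, $\nu$, the covariate law, the fixed tuning constants and, under A5, on $C_0$. They never depend on $k$ or $P$. In Section~\ref{app:lower} they may depend on $\beta$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the conditioned second moment method, as in \citet{pwbm} and \citet{mm}. Number the rows by $r=1,\dots,N$, and let $d_r=e^{\beta_0+x_i^\top\beta}$ for a row of subject $i$. These lie in a fixed compact subinterval of $(0,\infty)$. The choice of $\beta_0$ gives $\EE d_r=\EE d_r^2=1-c^*$. By A2, both
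\[
\bar d=N^{-1}\sum_rd_r\qquad\text{and}\qquad s=\bar d^{\,2}\Big/\Big(N^{-1}\sum_rd_r^2\Big)
\]
tend to $1-c^*$ in probability. Condition on covariates in an event of probability $1-o(1)$ on which both errors are $o(1)$.

Let $\varphi(t)=-\frac12\log(1-t^2)$. A standard normal pair with correlation $t$ has density $h_t$ with respect to an independent pair, where
\[
\log h_t(g,g')=\varphi(t)+\varphi'(t)\{gg'-t(g^2+g'^2)/2\}.
\]
For $0<|\rho|<1$, define $t=t(d,\rho)$ by $\varphi'(t)=d\varphi'(\rho)$. Put $\psi_\rho(d)=d\varphi'(\rho)(t-\rho)/\rho^2$. Differentiation gives
\[
\partial_dt=\frac{t(1-t^2)}{d(1+t^2)},\qquad \big|\partial_d\log|t(1-t^2)|\big|\le\frac1d .
\]
Since $t(1,\rho)=\rho$, it follows that $|\partial_dt|\le C|\rho|(1-\rho^2)$. So the functions $\psi_\rho$ are uniformly bounded and uniformly Lipschitz, and hence totally bounded in the supremum norm. Write $z_r=\sqrt{d_r}\,g_r$. For each fixed $\delta>0$, the set
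\[
\mathcal T=\Big\{z:\ \sup_\rho\Big|\sum_r\psi_\rho(d_r)(g_r^2-1)\Big|\le\delta N\Big\}
\]
therefore has probability $1-o(1)$ when $g$ is standard normal.

Let $f$ be the density of $\mathcal N(0,\diag(d_r))$ with respect to $\mathcal N(0,I)$. The truncated likelihood ratio is $\mathcal L=\EE_\gamma\{f(Y\gamma)1_{\mathcal T}(Y\gamma)\}$. Let $\rho$ be the inner product of two independent uniform unit vectors in $\RR^p$, and let $z,z'$ be independent $\mathcal N(0,\diag(d_r))$. Then
\[
\EE_0\mathcal L^2=\EE\Big\{1_{\mathcal T}(z)1_{\mathcal T}(z')\prod_rh_\rho(z_r,z'_r)\Big\}.
\]
Put $t_r=t(d_r,\rho)$ and $\bar t=\sum d_rt_r/\sum d_r$. The terms in $g_rg_r'$ cancel in the following ratio, so on $\mathcal T\times\mathcal T$,
\begin{equation}\label{eq:tilt}
\frac1N\sum_r\log\frac{h_\rho(z_r,z_r')}{h_{t_r}(g_r,g_r')}
\le\varphi(\rho)-\frac1N\sum_r\varphi(t_r)+\bar d\varphi'(\rho)(\bar t-\rho)+\delta\rho^2 .
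\end{equation}
For each integer $j\ge1$, the Jensen and Cauchy--Schwarz inequalities give
\[
\bar t^{\,2j}\le\Big(\frac{\sum d_r|t_r|^j}{\sum d_r}\Big)^2\le\frac1{sN}\sum_rt_r^{2j}.
\]
Summing the power series of $\varphi$ and then using convexity,
\[
N^{-1}\sum_r\varphi(t_r)\ge s\varphi(\bar t)\ge s\varphi(\rho)+s\varphi'(\rho)(\bar t-\rho).
\]
Also $|\varphi'(\rho)(\bar t-\rho)|\le C\rho^2$, $\bar d-s=o(1)$ and $\rho^2\le2\varphi(\rho)$. So the right side of \eqref{eq:tilt} is at most $(c^*+3\delta)\varphi(\rho)$ for large $N$, uniformly in $\rho$.

The product $\prod h_{t_r}(g_r,g'_r)$ has mean one, and $\rho$ has density proportional to $(1-\rho^2)^{(p-3)/2}$. With $N'=(c^*+3\delta)N$, we obtain
\[
\EE_0\mathcal L^2\le\EE(1-\rho^2)^{-N'/2}=\frac{\mathrm B(\frac12,\frac{p-1-N'}2)}{\mathrm B(\frac12,\frac{p-1}2)} .
\]
This is bounded once $\delta$ is so small that $\limsup N'/p<1$. Apply Cauchy--Schwarz and average over the covariates. Every event $\mathcal A$ then satisfies $\PP_1(\mathcal A)\le C\sqrt{\PP_0(\mathcal A)}+o(1)$. \qed

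\subsection{Preliminary bounds and proof of Lemma~\ref{lem:gain}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
The upper bound follows from $\|A\|\le\eta^{-1/2}$. The $N$ eigenvalues of the blocks $P_{ii}$ lie in $[0,1]$ and have mean $c_0=\tr P/N\le c$. An eigenvalue $h$ contributes
\[
\frac{(1-h)^2}{\sqrt{(h+\eta)(1-h+\eta)}}\ \ge\ \frac{(1-h-\eta)_+^{3/2}}{(h+\eta)^{1/2}}
\]
to the numerator of $\kappa$. The right side is convex in $h$, because $(v,w)\mapsto w(v/w)_+^{3/2}$ is convex for $w>0$. Jensen's inequality gives $\kappa\ge(1-c_0-\eta)^{3/2}/\{(1-c_0)(c_0+\eta)^{1/2}\}$, and this decreases in $c_0$.
\end{proof}

Put $J^{(s)}=L^{(s)}A$. We claim that
\begin{equation}\label{eq:J}
\sum_iJ_{ij}^{(s)\top}J^{(s)}_{ij}\preceq I,\qquad
\sum_jJ^{(s)}_{ij}J_{ij}^{(s)\top}\preceq\eta^{-1}I,\qquad
\|J^{(s)}_{ij}\|^2\le\frac{\tau_s^2}{\eta},\qquad
\|L^{(s)}\|\le\frac2{\tau_s}.
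\end{equation}
The block $L^{(s)}_{ij}$ replaces each singular value $h$ of $Q_{ij}$ by $h/(1+h^2/\tau_s^2)\le\min(h,\tau_s)$. Together with $\sum_iQ_{ji}Q_{ij}=P_{jj}M_{jj}$, this gives the first three bounds. The amount removed from $h$ is at most $h^2/\tau_s$. Therefore
\[
|v^\top(Q-L^{(s)})v|\le\tau_s^{-1}\sum_{i,j}|Q_{ji}v_i|\,|Q_{ij}v_j|\le|v|^2/\tau_s .
\]
Since $L^{(s)}$ is symmetric and $\|Q\|\le1$, the fourth bound follows.

Call a quantity \emph{moderate} if it is bounded by a deterministic $N^{o(1)}$. Call it \emph{negligible} if, for some fixed $\nu'>0$, it is at most $N^{-\nu'}$ with probability tending to one. For matrices these words refer to the operator norm. Note that $e^{Ck^4}$ is moderate.

Expand the distinctness condition in \eqref{eq:walk} as
\begin{equation}\label{eq:ie}
\prod_{r<r'}(1-1_{\{i_r=i_{r'}\}})=\sum_{\mathcal S}(-1)^{|\mathcal S|}\prod_{(r,r')\in\mathcal S}1_{\{i_r=i_{r'}\}},
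\end{equation}
where $\mathcal S$ ranges over at most $2^{k^2}$ sets of pairs. Write $1_{\{i=j\}}=\EE(o_io_j)$, using a separate family of independent signs $o_i$ for each pair. The term indexed by $\mathcal S$ becomes
\begin{equation}\label{eq:signs}
\pm\,\EE_o(O_sB_{s+1}O_{s+1}\cdots B_tO_t),
\end{equation}
with diagonal sign matrices $O_r$. This representation holds for arbitrary factors in place of the $B_r$. It has three consequences.

First, $S^{st}$ is moderate. A change in one factor, measured in any of our three matrix norms, is amplified by at most a moderate amount.

Second, $A$, $L^{(s)}$, $S^{st}$, $K$ and $\Omega$ are Lipschitz functions of $P$ in Frobenius norm, with moderate constants. Here we use that a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. For $L^{(s)}_{ij}$, apply this to the dilation $\left(\begin{smallmatrix}0&Q_{ij}\\Q_{ji}&0\end{smallmatrix}\right)$.

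Third, for fixed $P$, changing the covariate and label of subject $i$ changes $D_b$, $E$, $F$ and $S^{st}$ by at most $N^{o(1)}T_i$ in trace norm. Let $W$ be the trace of a product of boundedly many of these matrices and fixed moderate matrices. Since $\sum T_i^2\le N^{2-\nu}$, the bounded differences inequality \citep{mcd} gives
\begin{equation}\label{eq:conc}
\PP\big(|W-\EE W|>N^{1-\nu/4}\big)\le2\exp(-N^{\nu/2-o(1)}).
\end{equation}
This permits a union bound over moderately many traces.

\subsection{Proof of Lemma~\ref{lem:walk}}

The $e_i$ are independent, with mean zero and variance $1-\eta$. A walk $\omega=(i_s,\dots,i_t)$ carries the scalar $e_{i_{s+1}}\cdots e_{i_t}$ and the matrix $J_\omega=J^{(s+1)}_{i_si_{s+1}}\cdots J^{(t)}_{i_{t-1}i_t}$. Among walks with a given start, the scalars are orthogonal unless the vertex sets agree. At most $k!$ such walks share a vertex set.

We use downward induction on $s$, starting from $\|S^{tt}\|_F^2=N$. Let $R_j$ be block row $j$ of $S^{st}$. It is multilinear in the weights and does not involve $e_j$. Block row $i$ of $S^{s-1,t}$ is obtained from $\sum_jJ^{(s)}_{ij}e_jR_j$ by integrating out $e_i$, which deletes exactly the walks that revisit $i$. With $G=J^{(s)\top}J^{(s)}$, Jensen's inequality gives
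\[
\EE\|S^{s-1,t}\|_F^2\le\sum_{j,l}\EE\{e_je_l\tr(R_j^\top G_{jl}R_l)\}.
\]
The terms with $j=l$ sum to at most $\EE\|S^{st}\|_F^2$, because $G_{jj}\preceq I$.

For $j\ne l$, multilinearity shows that the term equals $(1-\eta)^2\EE\tr\{(\partial_lR_j)^\top G_{jl}\partial_jR_l\}$, where $\partial_l=\partial/\partial e_l$. This is a discrete form of the Skorokhod isometry. Let $R_j^l=e_l\partial_lR_j$ be the contribution of the walks through $l$. By Cauchy--Schwarz, these terms total at most
\[
\Big(\sum_{j\ne l}\EE\|R_j^l\|_F^2\Big)^{1/2}\Big(\sum_{j\ne l}\EE\|G_{jl}R_l^j\|_F^2\Big)^{1/2}.
\]
By orthogonality, the first sum is at most $k\,\EE\|S^{st}\|_F^2$. For the second,
\[
\EE\{R_l^j(R_l^j)^\top\}\preceq k!\sum_{\omega\text{ from }l\text{ through }j}J_\omega J_\omega^\top\preceq k!\,k\,\eta^{-k}\tau_{s+1}^2I .
\]
To see the last inequality, fix the position of $j$, drop distinctness, and sum from the end of the walk. Use the third bound in \eqref{eq:J} for the step entering $j$ and the second bound for every other step. Finally,
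\[
\|G\|_F\le\|J^{(s)}\|\,\|J^{(s)}\|_F\le2\eta^{-1/2}\tau_s^{-1}\sqrt N .
\]
Since $\tau_{s+1}/\tau_s=e^{-k^2}$, we obtain
\[
\EE\|S^{s-1,t}\|_F^2\le\EE\|S^{st}\|_F^2+(Ck)^{Ck}e^{-k^2}\big(N\,\EE\|S^{st}\|_F^2\big)^{1/2}.
\]
Iterating at most $k$ times proves the first claim.

For the second claim, $\EE\|(S^{0t}M)_{ii}\|_F^2\le k!\sum_{\omega\text{ from }i}\|J_\omega M_{i_ti}\|_F^2$. Bound the squared norm of the first factor of $J_\omega$ by $\tau_1^2/\eta$. Then sum over $i_1,\dots,i_{t-1}$ in that order, using the first bound in \eqref{eq:J}. What remains is $\sum_j\|M_{ji}\|_F^2\le T_i$. \qed

\subsection{Proof of Lemma~\ref{lem:null}}

Condition on $P$. The first condition in \eqref{eq:reg} follows from Lemma~\ref{lem:walk} and \eqref{eq:conc}.

For the second, note that $\EE\tr(D_bM)=\tr M$ and
\[
\EE\tr(D_bMAEM)=(1-\eta)\sigma_b\sum_i\tr(A_iM_{ii}^2)=\theta_b\tr M .
\]
If $s<t$, each term of $\tr(D_bMAES^{st}M)$ contains the weights of at least two distinct subjects, each to the first power, and only one factor $\lambda_b(x_j)$. So it has mean zero. Now apply \eqref{eq:conc} and $N^{-\nu/4}=o(\tau_1)$.

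For the third, condition also on the labels and the training covariates. This fixes $\Gamma_b$ and $\Omega$. The trace $\tr(D_bM\Gamma_b^\top\Omega F\Gamma_bM)$ then obeys \eqref{eq:conc}, with conditional mean
\[
\sigma_b\sum_{i\ \mathrm{validation}}\|\Omega_i^{1/2}(\Gamma_bM)_{ii}\|_F^2 .
\]
Lemmas~\ref{lem:gain} and~\ref{lem:walk} give $\sup_b\sum_i\|(\Gamma_bM)_{ii}-M_{ii}\|_F^2=o_P(N)$. Also
\[
\tr(I-\Omega)\le\ell^2\tr K\le\|S\|_F^2/\ell=o_P(N).
\]
By the law of large numbers for the labels, the conditional mean is thus $\eta\sigma_b\sum_i\|M_{ii}\|_F^2+o_P(N)$, uniformly in $b$. Since $\sum_i\|M_{ii}\|_F^2\ge(\tr M)^2/N\ge(1-c)\tr M$, \eqref{eq:margin} gives $\langle\Gamma_b^\top\Omega F\Gamma_b\rangle_b\ge\theta_0\delta_1-o_P(1)$.

It remains to prove \eqref{eq:null}. Keep the same conditioning. Let $Z=S(S^\top S+\ell^3I)^{-1/2}$, with block rows $Z_i$, and let $G_i=Z_i^\top\Omega_iZ_i$. The best constant in \eqref{eq:null} is $\|\sum_if_iG_i\|$. As $Z_iZ_i^\top=K_{ii}$, we have $0\preceq G_i\preceq\ell^{-2}I$. Also $\sum_iG_i\preceq I$, so $\|\sum_iG_i^2\|\le\ell^{-2}$.

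For independent centered $f_i$ with $|f_i|\le C$, the matrix Hoeffding inequality \citep[Theorem 1.3]{tropp} states that
\[
\PP\Big(\Big\|\sum_if_iG_i\Big\|\ge t\Big)\le2N\exp\Big\{-\frac{t^2}{8C^2\|\sum_iG_i^2\|}\Big\}.
\]
At $t=\ell^{-1/3}$ this tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:signal}}

Write $\theta=\theta_b$ and $\Gamma=\Gamma_b$, both computed from $P$.

\paragraph{Reduction to a condition on $P$.} Since $\|\hat P-P\|_F=1$, the Lipschitz bounds of Section~\ref{app:prelim} apply. They show that $\theta_b$, $\|S^{st}\|_F^2/N$ and the normalized traces in \eqref{eq:reg} differ by at most $N^{-1/2+o(1)}$ between $P$ and $\hat P$. Also
\[
|\langle G\rangle_b-\langle G\rangle_\beta|\le C\tau_1\|G\|_*/N .
\]
The trace norms of $AES^{st}$ and $\Gamma^\top\Omega F\Gamma$ are at most $CN$ when all $\|S^{st}\|_F^2\le3N$. So regularity of either projection implies, for large $N$, that $P$ satisfies
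\begin{equation}\label{eq:near}
\|S^{st}\|_F^2\le3N,\qquad
|\langle AES^{st}\rangle_\beta-\theta1_{\{s=t\}}|\le C\tau_1,\qquad
\langle\Gamma^\top\Omega F\Gamma\rangle_\beta\ge\delta_1/2 .
\end{equation}
This event does not involve $z$. Condition on $\Xi$, the covariates and the labels, and assume \eqref{eq:near}.

Rescaling $z$ does not change $\zeta$, so we may take $z\sim\mathcal N(0,D_\beta)$. For every matrix $G$ that is now fixed,
\begin{equation}\label{eq:gauss}
\EE|\zeta^\top G\zeta-\langle G\rangle_\beta|\le C\|G\|N^{-1/2},\qquad
\EE\sum_i|\Pi_iG\zeta|^4\le C\|G\|^4/n_* .
\end{equation}
Indeed, $\Var(z^\top MGMz)\le C\|G\|^2N$ and $\EE|\Pi_iGMz|^4\le C\|G\|^4T_i^2$, while $|Mz|^2\ge N/C$ outside an event of probability $O(1/N)$. Recall that $n_*\ge N^\nu$.

\paragraph{Truncation preserves the signal.} Fix $\tau=\tau_s$ and $i\ne j$. Let $X$ and $Z$ be the dilations of $P_{ij}$ and $\zeta_i\zeta_j^\top$. Put $V_X=(I+\mathrm iX/\tau)^{-1}$, so that $\|V_X\|\le1$. The dilation of $L^{(s)}_{ij}$ is $\mathrm{Re}(\mathrm i\tau V_X)$. By the resolvent identity, that of $\hat L^{(s)}_{ij}-L^{(s)}_{ij}$ is $\mathrm{Re}(V_{X+Z}ZV_X)$. Since $V_X-I=-\mathrm iV_XX/\tau$,
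\[
\|V_{X+Z}ZV_X-Z\|_F\le(2\|XZ\|_F+\|Z^2\|_F)/\tau .
\]
Here $\|XZ\|_F^2=|P_{ij}\zeta_j|^2|\zeta_i|^2+|P_{ji}\zeta_i|^2|\zeta_j|^2$ and $\|Z^2\|_F^2=2|\zeta_i|^4|\zeta_j|^4$. Sum over pairs, use $\sum_{i,j}|P_{ij}\zeta_j|^2\le1$, and add the diagonal blocks. This gives
\[
\|\hat L^{(s)}-L^{(s)}-\zeta\zeta^\top\|_F\le C\tau_s^{-1}\max_i|\zeta_i| ,
\]
which is negligible by \eqref{eq:gauss}. So is $\|\hat A-A\|_F\le C(\sum_i|\zeta_i|^4)^{1/2}$. Hence, up to a negligible error,
\[
\hat B_s=B_s+\zeta\xi^\top,\qquad \xi=AE\zeta .
\]

\paragraph{Expansion of the walk sum.} Insert this in \eqref{eq:walk} and expand into $2^k$ terms. In each term, the rank-one factors cut the positions $0,\dots,k$ into runs. Now apply \eqref{eq:ie}. The sets $\mathcal S$ with no pair joining different runs sum to the expression in which distinctness is imposed only within runs.

For any other $\mathcal S$, keep one equality joining different runs, and represent the remaining equalities by signs. The term becomes an average of matrices
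\[
G_1\Big\{\sum_i\Pi_i(G_2\zeta)(\xi^\top G_3)\Pi_i\Big\}G_4 ,
\]
with $G_1,\dots,G_4$ moderate. Here $G_2$ is the product from the earlier of the two positions to the end of its run, so it does not involve $z$. The matrix in braces has norm at most $|G_3^\top\xi|\max_i|\Pi_iG_2\zeta|$. By \eqref{eq:gauss}, the expected norm of the term is at most $N^{-\nu/4+o(1)}$. There are moderately many such terms, so their sum is negligible.

Put $\zeta^{(s)}=S^{0s}\zeta$ and $\xi^{(t)}=(S^{tk})^\top\xi$. We have shown that, up to a negligible error,
\begin{equation}\label{eq:expand}
\hat S=S+\sum_{0\le s<t\le k}\chi_{st}\,\zeta^{(s)}\xi^{(t)\top},\qquad
\chi_{st}=\sum_{j\ge1}\ \sum_{s+1=r_1<\dots<r_j=t}\ \prod_{l<j}\xi^\top S^{r_l,\,r_{l+1}-1}\zeta .
\end{equation}
By \eqref{eq:near} and \eqref{eq:gauss}, with probability tending to one and for all $s\le t$,
\begin{equation}\label{eq:scalars}
|\zeta^{(s)}|\le C,\qquad|\xi^{(t)}|\le C,\qquad\xi^\top S^{st}\zeta=\theta1_{\{s=t\}}+O(\tau_1).
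\end{equation}
Thus $\chi_{st}=\theta^{t-s-1}+O(C^k\tau_1)$, and $C^k\tau_1\to0$ for every constant $C$. Define
\[
v=\Gamma\zeta=\sum_{s=0}^k\theta^{-s}\zeta^{(s)},\qquad v'=\sum_{t=0}^k\theta^{t-1}\xi^{(t)} .
\]
Since $\theta\ge\theta_0>1$, \eqref{eq:expand} and \eqref{eq:scalars} give
\begin{equation}\label{eq:key}
|v|\le C,\qquad \hat S\zeta=\theta^kv+o(1),\qquad \xi^\top v=\theta+o(1),\qquad\|\hat S-S-vv'^\top\|\le Ck .
\end{equation}
For the last bound, the terms of $vv'^\top$ absent from \eqref{eq:expand} are those with $s\ge t$, and $\sum_{s\ge t}\theta^{t-s-1}\le Ck$.

\paragraph{Stability of $\Omega$.} With $V=(SS^\top+\ell^3I)^{-1}$,
\[
\hat K-K=\ell^3V\{(\hat S-S)\hat S^\top+S(\hat S-S)^\top\}\hat V .
\]
By \eqref{eq:expand}, this is a negligible matrix plus moderately many rank-one matrices. Each has a moderate right factor, and a left factor $G\zeta$ with $G$ fixed and moderate. By \eqref{eq:gauss}, $\max_i\|\hat K_{ii}-K_{ii}\|$ is negligible. Hence so is $\hat\Omega-\Omega$.

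\paragraph{Conclusion.} For (i), take $w=\theta^{-k}\zeta$. Then $\hat Sw=v+o(1)$ and $\ell^3|w|^2\le k^{15}\theta_0^{-2k}\to0$. By \eqref{eq:near} and \eqref{eq:gauss}, $v^\top\Omega Fv\ge\delta_1/2-o(1)$. Normalizing $w$ shows that $\hat\varrho\ge\delta_2$ for a constant $\delta_2>0$.

For (ii), let $w$ be the maximizer defining $\hat u$, and put $g=\hat Sw$. Then $|g|\le1$ and $|w|\le\ell^{-3/2}$. By \eqref{eq:key},
\[
g=Sw+(v'^\top w)v+o(1).
\]
Multiply by $\xi^\top$, and use $|\xi^\top Sw|\le|\xi^{(0)}||w|=o(1)$. This gives $|v'^\top w|\le|\xi^\top g|+o(1)$. Hence $|g-Sw|\le C|\xi^\top g|+o(1)$ and $|Sw|\le C$. By \eqref{eq:null},
\[
\delta_2\le g^\top\hat\Omega Fg\le w^\top S^\top\Omega FSw+C|\xi^\top g|+o(1)\le C|\xi^\top g|+o(1).
\]
Finally, $\zeta^\top\hat u=\zeta^\top\hat AEg=\xi^\top g+o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

If $Y$ is independent of the covariates, Lemma~\ref{lem:null} applies to $\hat P$, and the test accepts with probability tending to one. Under A3, let $b\in\cB_N$ be nearest to $\beta$. If $\hat P$ is not regular for $b$, the test rejects. If it is, Lemma~\ref{lem:signal}(i) gives $\hat\varrho\ge\delta>\ell^{-1/4}$ outside an event of probability $o(1)$. All the bounds used are uniform over the stated classes. \qed

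\subsection{Proof of Theorem~\ref{thm:est}}

If $\beta=0$, then $Y$ is independent of the covariates, and $\hat\beta=0$ with probability tending to one. Let $\beta\in\cB$. The test rejects with probability tending to one, so it suffices to analyze the rest of Step 3 unconditionally. Let $P,M,Q,\zeta$ refer to the full sample, and put $\alpha=\zeta^\top\hat u$. For every $\epsilon\in\cE$, $|\hat u|\le C$.

\paragraph{One candidate carries signal.} Let $M_\cI$ be the analogue of $M$ for the subsample $\cI$, padded with zeros. Its range consists of the vectors in the range of $M$ that are supported on $\cI$. Hence $M-M_\cI$ is a projection of rank at most $\sum_{\cI'}T_i=(\eta'+o_P(1))N$.

If $c/(1-\eta')<c'$, Lemmas~\ref{lem:null} and~\ref{lem:signal} apply to $\cI$, with constants not depending on $\eta'$. For the function $\epsilon_b$ of Lemma~\ref{lem:signal}, with probability tending to one,
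\[
|\hat u^\top Mz|\ge\delta|M_\cI z|-C|(M-M_\cI)z|\ge(\delta/2-C\sqrt{\eta'})\,|Mz| .
\]
Choose $\eta'$ small enough that this gives $|\alpha|\ge\delta/4$.

\paragraph{The moments.} Fix any $\epsilon\in\cE$. Let $r$ be $P\hat u$ with each block projected on the ball of radius $h=n_*^{-1/6}$. Define $\Delta$ by $\hat z=r+\alpha\zeta+\Delta$. Only blocks in $\cI'$ enter $m$ and $H$, so put
\[
\omega=n_*^{-1/2}+\Big(\sum_{\cI'}|r_i|^4\Big)^{1/2}+\Big(\sum_{\cI'}|\Delta_i|^2\Big)^{1/2}.
\]
Let $\mathcal F$ be generated by $\Xi$, the split, the data in $\cI$, and the randomization used on $\cI$. Then $r$ is $\mathcal F$-measurable. By A3 and A4, the covariates in $\cI'$ are independent of $\mathcal F$, given the split.

Let $G=X_j$ or $G=X_jQX_l$. For $\mathcal F$-measurable vectors $v,v'$,
\begin{equation}\label{eq:ustat}
\EE\{(v^\top Gv')^2\mid\mathcal F\}\le C\sum_{\cI'}(|v_i|^4+|v'_i|^4).
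\end{equation}
This is immediate for $X_j$. For $X_jQX_l$, the left side is at most $C\sum_{i\ne i'\in\cI'}(v_i^\top P_{ii'}v'_{i'})^2$. Now use
\[
2(v_i^\top P_{ii'}v'_{i'})^2\le|P_{i'i}v_i|^2|v_i|^2+|P_{ii'}v'_{i'}|^2|v'_{i'}|^2,\qquad\sum_{i'}|P_{i'i}v_i|^2\le|v_i|^2 .
\]

Scale $z$ to have covariance $D_\beta$, and split it as $z_\cI+z_{\cI'}$. The vector $Mz_\cI/\sqrt N$ is $\mathcal F$-measurable, and the fourth powers of its block norms sum to $O_P(1/n_*)$. Given $\mathcal F$ and the covariates, $r^\top GMz_{\cI'}/\sqrt N$ is centered normal with variance $O(1/N)$. With \eqref{eq:ustat}, this shows that $r^\top Gr$, $r^\top G\zeta$ and $\zeta^\top Gr$ are all $O_P(\omega)$.

Let $\kappa'=\sum_{\cI'}\|M_{ii}\|_F^2/\tr M$ and $\mu=\mu(\beta)$. Given $P$ and the split, $\tr(D_\beta MGM)$ has bounded differences $CT_i$, so its variance is $O(N^2/n_*)$. The same holds for $\tr(D_\beta M)$. As in Lemma~\ref{lem:null}, the mean of the former is $\kappa'\mu_j\tr M$ for $G=X_j$ and zero for $G=X_jQX_l$. By \eqref{eq:gauss},
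\[
\zeta^\top X_j\zeta=\kappa'\mu_j+O_P(n_*^{-1/2}),\qquad\zeta^\top X_jQX_l\zeta=O_P(n_*^{-1/2}).
\]
Finally, $\hat Q=Q+\zeta\zeta^\top-\diag(\zeta_i\zeta_i^\top)$. The last term contributes $O_P(\omega)$ to $H$, since $\max_i|\zeta_i|^2=O_P(n_*^{-1/2})$. Therefore
\begin{equation}\label{eq:moments}
m=\alpha^2\kappa'\mu+O_P(\omega),\qquad H=\alpha^2\kappa'^2\mu\mu^\top+O_P(\omega).
\end{equation}

\paragraph{The size of $\omega$.} We have $\sum|r_i|^4\le Ch^2$. Also $\hat P\hat u=P\hat u+\alpha\zeta$, and $\max_i|\alpha\zeta_i|\le h/2$ with probability tending to one. On that event, $\Delta_i=0$ unless $|(P\hat u)_i|>h/2$, which holds for at most $C/h^2$ subjects. For these, $|\Delta_i|\le2|\alpha\zeta_i|$. By Cauchy--Schwarz,
\[
|\Delta|^2\le Ch^{-1}\Big(\sum_i|\zeta_i|^4\Big)^{1/2}=O_P(n_*^{-1/3}).
\]
Thus $\omega=O_P(n_*^{-1/6})$.

Now assume A5. Without changing $P$, replace $\Xi$ by a matrix with $p'<p$ columns whose row covariances lie between $I$ and $C_0I$. Let $N_\cI=\sum_\cI T_i$. For a unit vector $v$ and $t>0$, the bound on the normal density gives $\PP(|\Xi_\cI v|\le t\sqrt{N_\cI})\le(Ct)^{N_\cI}$. Also $\|\Xi_\cI\|\le C\sqrt{N_\cI}$ with probability tending to one. Take a union bound over a net of size $(C/t)^{p'}$, with $t$ a small constant. Since $p'\le c'N_\cI$ and $c'<1$, the least singular value of $\Xi_\cI$ is at least $\sqrt N/C$ with probability tending to one.

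For $i\in\cI'$, the vector $\hat u$ vanishes on subject $i$, and the Woodbury identity gives
\[
(P\hat u)_i=M_{ii}\,\Xi_i\,b_i,\qquad b_i=(\Xi_{-i}^\top\Xi_{-i})^{-1}\Xi_{-i}^\top\hat u_{-i},
\]
where $-i$ deletes subject $i$. The matrix $\Xi_i$ is independent of $(b_i,\Xi_\cI)$, and $|b_i|\le C/\sqrt N$ on the event above. Hence
\[
\sum_{\cI'}|(P\hat u)_i|^4=O_P\Big(\sum_iT_i^2/N^2\Big)=O_P(1/n_*).
\]
With probability tending to one, no block in $\cI'$ is then truncated. So $\omega=O_P(n_*^{-1/2})$.

\paragraph{Conclusion.} We have $\hat\kappa'=\kappa'+O(1/N)$ and $\kappa'\ge\eta'(1-c)-o_P(1)$. The map $\mu(\cdot)$ is the gradient of $\log\EE e^{x^\top b}$, which is strongly convex on bounded sets. So $|\mu(b)-\mu(b')|\ge|b-b'|/C$ on $\cB\cup\{0\}$. As $\mu(0)=0$ and $0\notin\cB$, $|\mu|$ is bounded below on $\cB$.

The set $\cE$ is finite, so \eqref{eq:moments} holds for all candidates together. One candidate has $|\alpha|\ge\delta/4$. Hence the selected candidate has $|m|$, and therefore $|\alpha|$, bounded below. For it, $Hm/(\hat\kappa'|m|^2)=\mu(\beta)+O_P(\omega)$. Both rates now follow from \eqref{eq:est}. \qed

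\subsection{Computation}\label{app:comp}

Replace each expectation \eqref{eq:signs} by an average over $N^2$ independent draws of the signs. Each product has Frobenius norm at most $N^{1/2+o(1)}$, and there are $N^{o(1)}$ terms. So all $\hat S^{st}$ are computed with expected Frobenius error at most $N^{-1/2+o(1)}$.

The proof of Lemma~\ref{lem:null} leaves room for negligible errors in each criterion of the test. The proof of Lemma~\ref{lem:signal} already allows such errors. Hence Theorems~\ref{thm:test} and~\ref{thm:est} hold for the computed procedure. The remaining work consists of $N^{o(1)}$ matrix operations and eigenvalue problems of order $N$, and a search over $O(N^q)$ net points.

\end{document}
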